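# The Exact Cost of Removing Postselection from MPS Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A pre-trained matrix product state (MPS) classifier of bond dimension $\chi$ runs on a quantum circuit with about $\log_2\chi$ memory qubits, provided that postselection is allowed. Adiabatic encoding aims to remove the postselection at the same bond dimension. We determine how much memory its removal requires. For $L$ binary inputs with at most $J$ bits of correlation across each cut, the worst-case number of qubits is $(1+o(1))(\chi-1)\,(J+\log_2(L/\chi))$ whenever this quantity is $o(L)$. For independent inputs and fixed $\chi$, the bond dimension must therefore grow from $\chi$ to $L^{\chi-1+o(1)}$. Above this threshold, an explicit encoding works for every classifier and needs no quantum training. Below it, no choice of gates beats a coin flip by more than a vanishing amount on an explicit dataset. We also show that deeper circuits save at most a factor of two in qubits for independent inputs, and that the blow-up persists for classifiers with bounded outputs and constant margin.

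---

*Introduction.—* Tensor networks offer a way to initialize quantum neural networks: a model is trained classically and then compiled into a circuit [1]. For classification, the natural pair of models is the MPS-classifier [2] and the sequential quantum circuit known as the qMPS-classifier [3]. The compilation step is the difficult one. The direct embedding relies on postselection, and its success probability is typically exponentially small [4,5].

Murota proposed to remove this overhead by *adiabatic encoding* [6]. The rejected measurement outcomes receive a weight $w$, which is raised from $0$ to $1$ while the gates are retrained at fixed bond dimension. The method succeeds numerically on two datasets. Jäger et al. study a related interpolation, and describe the effect of the trace-preserving constraint on learning as an open question [7]. Both works lead to the same problem. Does an equally good circuit without postselection always exist, and how large must it be?

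Earlier theory answers neighboring questions. If an arbitrarily weak output signal is acceptable, a few extra memory states suffice [8,9], but the overhead returns as a number of repetitions. Separations are known for the exact representation of distributions and processes [10,11], whereas a classifier only has to be right on most data. Communication complexity allows errors and controls a single cut of the chain. There, $\Omega(\chi)$ qubits can be necessary [12], and $O(\chi(J+1))$ bits suffice when the two sides share $J$ bits of information [13,14]. For independent inputs, no single cut can therefore reveal any growth with the length $L$.

Here we solve the problem for the whole chain, including the leading constant. The worst-case memory is

$$
m^\star=(1+o(1))\,(\chi-1)\Big(J+\log_2\frac{L}{\chi}\Big)\ \text{qubits}. \tag{1}
$$

The lower bound holds for every choice of gates, so it applies to any optimizer and any schedule. The upper bound comes from an encoding that uses only unlabeled samples. Proofs of the theorems and corollaries are in the Supplemental Material.

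*Preliminaries.—* Inputs are strings $x\in\{0,1\}^L$, embedded in the computational basis. We write $[q]=\{0,\dots,q-1\}$. An *MPS-classifier* of bond dimension $\chi$ computes

$$
F(x)=A_1^{x_1}A_2^{x_2}\cdots A_L^{x_L},
$$

where the real matrices $A_k^s$ have at most $\chi$ rows and columns, the first being a row and the last a column. Here $F=f_0-f_1$ is the difference of the two scores that enter the softmax. We assume that $F$ never vanishes, and the label is $g(x)=\operatorname{sgn}F(x)$.

A *qMPS-classifier* of bond dimension $D$ has a $D$-dimensional memory, which we count as $m=\log_2D$ qubits. It starts in a fixed state, applies a quantum channel $\Phi_k^{x_k}$ at site $k$, and ends with a measurement with outcomes $\pm1$. Arbitrary channels are allowed, so this includes the circuits of Refs. [3,6]. We call the mean outcome $p(x)$ the *signal*. For a data distribution $\mu$, the *advantage* is

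$$
\Gamma=\mathbb E_{x\sim\mu}[\,g(x)p(x)\,].
$$

One run returns the right label with probability $(1+\Gamma)/2$, which we call the accuracy. By Jensen's inequality, the negative log-likelihood loss is at least $\ln2-\Gamma$. If $p$ has the right sign on every input, then $\mathbb E|p|=\Gamma$, and resolving that sign on a typical input takes $\Omega(1/\Gamma)$ runs.

A *weighted qMPS* [6] applies a two-outcome instrument at each site, and after outcome $1$ it continues only with probability $w$. Thus $w=0$ is postselection and $w=1$ is a qMPS-classifier. The success probability satisfies $P(x)\ge w^L$. Aborted runs contribute $0$ to the signal, and the *margin* seen in successful runs is $|p(x)|/P(x)$. Sending aborted runs to an extra memory level that ends in a fair coin gives a qMPS-classifier of bond dimension $D+1$ with the same signal. Our bounds on $\Gamma$ therefore cover every $w$.

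The data enter through one parameter.

**Definition 1 (Correlation across Cuts).** A distribution $\mu$ is *$J$-correlated* if $\mu(x)\le2^J\mu(x_{\le k})\,\mu(x_{>k})$ for all $x$ and $k$, where the factors on the right are marginals.

Independent inputs have $J=0$. A nearest-neighbor Gibbs distribution with bounded couplings has $J=O(1)$ on a chain, and $J=O(\sqrt L)$ on a square image read row by row. Throughout, $2\le\chi\le L/2$ and

$$
B=J+\log_2(L/\chi),\qquad R=\frac{L}{\chi B}.
$$

The ratio $R$ is large when Eq. (1) is far below the trivial cost of storing the whole input.

*An Artificial Dataset That Forces a Large Quantum Memory.—* Our hard dataset repeats a simple task many times. A list of numbers arrives, and only afterwards is one of them selected and compared with a threshold.

**Definition 2 (Delayed Comparison Dataset).** Fix integers $n,T\ge1$ and $b>K\ge0$, and put $q=2^b$. For $0\le\ell<b$, let $I_\ell$ be the set of $2^{b-\ell}$ integers in $(-2^{b-1-\ell},2^{b-1-\ell}]$. A *block* lists, in binary and in this order:

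1. independent uniform numbers $u_1,\dots,u_n\in[q]$;
2. $\lceil\log_2n\rceil$ uniform bits, whose value modulo $n$ specifies an index $j$;
3. the number $v=u_j+\xi\bmod q$, where $\ell$ is uniform in $\{0,\dots,K\}$ and $\xi$ is uniform in $I_\ell$.

The block label is $+1$ if $u_j\ge v$ and $-1$ otherwise. A data point consists of $T$ independent blocks, padded to length $L$ with uniform bits. Its label is the product of the block labels.

For $K=0$ the data are uniform on $\{0,1\}^L$. Every index has probability at least $1/(2n)$.

**Lemma 1 (The Dataset Is Easy for an MPS).** *The dataset is $J$-correlated whenever $2^{K+1}-1\le2^J$. An MPS-classifier of bond dimension $n+1$ labels it perfectly, with $|F|\ge1$ everywhere.*

*Proof.* Only cuts inside a block matter. Relative to the uniform distribution, the density of a block lies between $1/(K+1)$ and $(2^{K+1}-1)/(K+1)$. At any cut one side is exactly uniform, because both $v$ and the string preceding it are uniform. The other side has density at least $1/(K+1)$. This proves the first claim.

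Let $F$ be the product over the blocks of the odd integers $2(u_j-v)+1$, and let $c$ be the product so far. The bits of the list build the vector $c\,(1,u_1,\dots,u_n)$ by linear updates. Each index bit keeps the entries still consistent with it, and the bits of $v$ then produce $c\,(1,u_j-v)$. A last linear map gives the next product. ∎

A circuit without postselection must store all $n$ numbers precisely enough to get every comparison right. This has a sharp cost.

**Theorem 1 (Memory Lower Bound without Postselection).** *For each $0<\delta<1/3$ there is an $R_0$ with the following property. If $R\ge R_0$, there is a $J$-correlated delayed comparison dataset with $n=\chi-1$ on which every qMPS-classifier with*

$$
m\le(1-3\delta)(\chi-1)B
$$

*has advantage $|\Gamma|\le\exp(-\delta^2R^{\delta}/128)$.*

Thus even the global minimum of the loss is nearly that of a fair coin. The MPS-classifier, after rescaling $F$, has arbitrarily small loss.

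One might hope that additional layers help, since they could send the index backwards along the chain. Consider any circuit on a line of sites, each holding its input bit and any number of initially unentangled ancillas. Allow arbitrary local operations, measurements and postselection, in any number of sweeps. Say that the circuit has *width* $m$ if at most $m$ bits or qubits in total cross each bond. Its signal is then an MPS of bond dimension at most $4^m$, and a variant of the dataset defeats it.

**Theorem 2 (Lower Bound for Circuits of Any Depth).** *Fix $\chi\ge2$ and $0<\delta<1$. For all large $L$ there is an MPS-classifier of bond dimension $\chi$ such that, on uniform data, every real MPS $p$ of bond dimension at most $L^{(1-\delta)(\chi-1)}$ satisfies*

$$
|\mathbb E[gp]|\le\exp(-L^{\delta/3})\,\sqrt{\mathbb E[p^2]}.
$$

*In particular, every circuit of width $m\le\frac{1-\delta}{2}(\chi-1)\log_2L$ has $|\Gamma|\le\exp(-L^{\delta/3})$.*

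*Framework.—* We now give an encoding that meets Theorem 1. At cut $k$, write $F(x)=\psi\cdot r$. The bond vector $\psi$ depends on the bits already read, and the environment vector $r=A_{k+1}^{x_{k+1}}\cdots A_L^{x_L}$ depends on the remaining bits. The circuit only needs to preserve the sign of $\psi\cdot r$ for a typical $r$.

Our *support-vector encoding* acts at every $\chi$-th cut, in three steps. (i) Before the circuit is built, draw $M$ fresh unlabeled data points and compute their environment vectors $r_1,\dots,r_M$. (ii) Store only the pattern of signs of $\psi\cdot r_1,\dots,\psi\cdot r_M$. (iii) Continue the contraction from the maximum-margin vector with that pattern. Between these cuts, the memory also buffers the incoming bits.

There are only $O(M/\chi)^{\chi-1}$ sign patterns. The maximum-margin vector is determined by at most $\chi$ samples, which makes it unlikely to fail on a new one.

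**Theorem 3 (Postselection-Free Encoding of Every MPS-Classifier).** *Let $\mu$ be $J$-correlated and $0<\epsilon<1$. For any MPS-classifier of bond dimension $\chi$, support-vector encoding with $M=\lfloor2^JL/\epsilon\rfloor$ gives a qMPS-classifier with*

$$
m\le(\chi-1)\Big(B+\log_2\frac{66}{\epsilon}\Big)
$$

*and accuracy at least $1-\epsilon$ on average over the samples.*

Each transition is found by a convex quadratic program. For rational tensors, fixed $\chi$ and $\epsilon$, and $J=O(\log L)$, the construction takes polynomial time.

**Corollary 1 (The Exact Cost).** *Let $m^\star$ be the least memory that allows accuracy $2/3$ for every MPS-classifier of bond dimension $\chi$ and every $J$-correlated distribution. Then Eq. (1) holds as $R\to\infty$, uniformly in $\chi$ and $J$. For large $L$ and all $\chi$ and $J$, we have $m^\star=\Theta(\min\{L,\chi B\})$.*

The circuit in Theorem 3 is a deterministic automaton. In the worst case, quantum coherence therefore saves no memory to leading order. A deterministic automaton is also an MPS. So Theorems 2 and 3 show that, for fixed $\chi$, approximating the entrywise sign of an MPS with constant fidelity takes bond dimension $L^{\chi-1+o(1)}$ in the worst case.

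*Bounded Outputs and the Adiabatic Path.—* The outputs in Lemma 1 vary over many orders of magnitude. Requiring bounded outputs removes the dependence on $J$, but leaves the growth with $L$.

**Theorem 4 (Trade-off between Memory and Overhead).** *Let $b\ge4$ be an integer with $\chi b\le L$.*

*(a) If $|F|\le1$ on all inputs, some qMPS-classifier with $m\le\chi(b+3)$ has $p(x)=\lambda F(x)$ for every $x$, where $\lambda\ge\exp(-2^{1-b}L/\chi)$.*

*(b) If $\chi\ge4$, there is an MPS-classifier with $|F|\le1$ and $\mathbb E[F^2]=1/2$ on uniform data, such that every qMPS-classifier with $m\le(\lfloor\chi/2\rfloor-1)\,b/2$ has*

$$
|\Gamma|\le2^{b/2}\exp\Big(-\frac{\lfloor L/(\chi b)\rfloor}{32\cdot4^{b}}\Big).
$$

In both parts the exponent has the form $(L/\chi)\,2^{-\Theta(m/\chi)}$. Reaching constant overhead takes $\Theta(\chi\log(L/\chi))$ qubits when $L/\chi$ is large. We can now state what happens when the bond dimension is held fixed, as it is in adiabatic encoding.

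**Corollary 2 (Limits of Encoding at Fixed Bond Dimension).**

*(a) Take the dataset of Theorem 1 with $\delta=1/6$ and $R$ sufficiently large. If any rule reaches accuracy $2/3$ from the final outcomes of $S$ runs of a weighted qMPS of bond dimension $D$, then*

$$
(D+1)^2\log_2(30LS)>(\chi-1)B/2 .
$$

*In particular, some classifier with $\chi=2$ needs $2^{\Omega(L)}$ runs at every fixed $D$.*

*(b) Fix $D\ge3$. There is a $w^\star<1$ such that the following holds on uniform data for all large $L$. Some postselected circuit of bond dimension $3$ has an input-independent success probability and mean margin at least $1/2$. Yet every weighted qMPS of bond dimension $D$ and weight $w\ge w^\star$ that reproduces all its labels has mean margin $e^{-\Omega(L)}$.*

*Conclusion.—* Postselection can always be removed from an MPS-classifier, and Eq. (1) gives the worst-case price. For fixed $\chi$ and weakly correlated data the new bond dimension is polynomial in $L$, but the degree of that polynomial is $\chi-1$ already for independent inputs. The numerical success of adiabatic encoding [6] is consistent with this. It must come from properties of the particular tasks, since no method at fixed bond dimension works in general.

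Our results concern binary inputs in a fixed order, and two questions remain. We do not know whether deep circuits achieve the factor of two that Theorem 2 allows. Also, for independent inputs, our bounds do not exclude a smaller circuit that gives up on a constant fraction of the data and uses polynomially many runs on the rest.

## References

[1] M. S. Rudolph et al., Nat. Commun. **14**, 8367 (2023).

[2] E. M. Stoudenmire and D. J. Schwab, *Supervised learning with tensor networks*, NeurIPS (2016).

[3] W. Huggins, P. Patil, B. Mitchell, K. B. Whaley, and E. M. Stoudenmire, Quantum Sci. Technol. **4**, 024001 (2019).

[4] M. L. Wall, P. Titum, G. Quiroz, M. Foss-Feig, and K. R. A. Hazzard, arXiv:2202.10911.

[5] N. X. Kodama, A. Bocharov, and M. P. da Silva, arXiv:2208.13895.

[6] K. Murota, *Adiabatic encoding of pre-trained MPS classifiers into quantum circuits*, arXiv:2504.09250.

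[7] G. J. L. Jäger, K. Bieniasz, M. B. Plenio, and H.-M. Rieser, *Entanglement is half the story: post-selection vs. partial traces*, arXiv:2605.02385.

[8] P. Turakainen, Proc. Amer. Math. Soc. **21**, 303 (1969).

[9] A. Yakaryılmaz and A. C. C. Say, arXiv:1007.3624.

[10] I. Glasser, R. Sweke, N. Pancotti, J. Eisert, and J. I. Cirac, arXiv:1907.03741.

[11] M. Fanizza, J. Lumbreras, and A. Winter, arXiv:2209.11225.

[12] A. Nayak, *Optimal lower bounds for quantum automata and random access codes*, FOCS (1999).

[13] I. Kremer, N. Nisan, and D. Ron, Comput. Complexity **8**, 21 (1999).

[14] R. Jain and S. Zhang, Theor. Comput. Sci. **410**, 2463 (2009).

[15] S. Assadi and Vishvajeet N, *Graph streaming lower bounds for parameter estimation and property testing via a streaming XOR lemma*, STOC (2021).

[16] P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, J. Comput. Syst. Sci. **57**, 37 (1998).

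[17] H. Buhrman and R. de Wolf, *Communication complexity lower bounds by polynomials*, CCC (2001).

[18] H. L. Montgomery and R. C. Vaughan, *The large sieve*, Mathematika **20**, 119 (1973).

[19] R. Meka and D. Zuckerman, SIAM J. Comput. **42**, 1275 (2013).

[20] V. N. Vapnik, *Statistical Learning Theory* (Wiley, 1998).

[21] C. H. Lee, E. Pyne, and S. Vadhan, *On the power of regular and permutation branching programs*, RANDOM (2023).

---

# Supplemental Material

## Standard Tools

Entropies are in bits. We use the following facts.

- **Holevo bound.** If $X_1,\dots,X_n$ are independent classical variables and the register $\mathsf Q$ has dimension $2^m$, then $\sum_jI(X_j:\mathsf Q)\le I(X_1\cdots X_n:\mathsf Q)\le m$.
- **Fano's inequality.** A bit guessed with error probability $\varepsilon$ has conditional entropy at most $h(\varepsilon)\le2\sqrt\varepsilon$, where $h$ is the binary entropy. For a $b$-bit variable the bound is $1+\varepsilon b$.
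- **Nets.** Any subset of the unit ball of a $d$-dimensional real normed space has an $\eta$-net of size at most $(3/\eta)^d$, for $0<\eta\le1$.

We also need a product bound, in the spirit of the streaming XOR lemma of Ref. [15].

**Lemma 2.** *Let the input consist of independent blocks $z_1,\dots,z_T$ and independent padding. Let $\Phi_{t,z}$ be the channel that a qMPS-classifier applies on block $t$. For a complex function $\varphi$, put $\mathcal T_t=\mathbb E[\varphi(z_t)\Phi_{t,z_t}]$ and*

$$
\beta_t=\max_{\|\alpha\|=\|\alpha'\|=1}\big\|\mathcal T_t(|\alpha\rangle\langle\alpha'|)\big\|_1 .
$$

*Then $|\mathbb E[p(x)\prod_t\varphi(z_t)]|\le\prod_t\beta_t$. If $\varphi$ is real, this remains true with the maximum restricted to $\alpha=\alpha'$.*

*Proof.* By independence, the expectation equals $\operatorname{Tr}[O\,\mathcal T_T\cdots\mathcal T_1(\rho_0)]$. Here $\rho_0$ is the initial state, and $O$, with $\|O\|\le1$, describes the averaged padding and the measurement. The singular value decomposition gives $\|\mathcal T_t(X)\|_1\le\beta_t\|X\|_1$. If $\varphi$ is real, all intermediate operators are Hermitian, and we use the spectral decomposition instead. ∎

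## Proof of Theorem 1: Memory Lower Bound

We first treat one block. The chain-rule argument is modeled on the bounds for random access codes and for comparing integers [12,16]. A random shift lets us apply it to typical inputs without losing a constant factor.

**Lemma 3.** *Encode $u=(u_1,\dots,u_n)$ in a register $\mathsf Q$ of dimension $2^m$. Suppose that a measurement depending on the index bits and on $v$ guesses the block label with error probability $\varepsilon$. If $m\le(1-\delta)nb$ and $b\ge2/\delta$, then $\varepsilon\ge\delta^22^{K-b}/32$.*

*Proof.* For $0\le\ell<b$, let $\varepsilon_{j,\ell}$ be the error probability when the index is $j$ and $\xi$ is uniform in $I_\ell$. Then

$$
\varepsilon\ge\frac1{2n(K+1)}\sum_j\sum_{\ell\le K}\varepsilon_{j,\ell}.
$$

For $\ell>K$ we have $I_\ell\subset I_K$, so $\varepsilon_{j,\ell}\le2^{\ell-K}\varepsilon_{j,K}$. Summing the geometric series and using $K+1\le b$ gives

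$$
\bar\varepsilon:=\frac1{nb}\sum_j\sum_{\ell<b}\varepsilon_{j,\ell}\le2^{b-K+1}\varepsilon. \tag{S1}
$$

Fix $j$ and draw $s\in[q]$ uniformly and independently. Write the integer $y=u_j+s<2q$ as $\sum_{i=0}^by_i2^{b-i}$, with bits $y_i$. For $1\le i\le b$, define

$$
v_i=\sum_{i'<i}y_{i'}2^{b-i'}+2^{b-i}-s .
$$

This number depends only on $s$ and $y_{<i}=(y_0,\dots,y_{i-1})$, and $y_i=1$ exactly when $u_j\ge v_i$. Moreover,

$$
v_i-u_j=2^{b-i}-(y\bmod2^{b-i+1})
$$

is uniform in $I_{i-1}$ for every $u$, because $2^{b-i+1}$ divides $q$.

Given $s$, $y_{<i}$ and $\mathsf Q$, we guess $y_i$ as follows. If $v_i\notin[q]$, the comparison is already known. Otherwise we sample index bits that specify $j$ and apply the assumed measurement with $v=v_i$. The error probability is at most $\varepsilon_{j,i-1}$.

Since $\sum_{i=1}^bH(y_i\,|\,s,y_{<i})=H(y\,|\,s)-H(y_0\,|\,s)\ge b-1$, the chain rule and Fano's inequality give

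$$
I(u_j:\mathsf Q)=I(y:\mathsf Q\,|\,s)\ge\sum_{i=1}^bI(y_i:\mathsf Q\,|\,s,y_{<i})\ge b-1-2\sum_{\ell<b}\sqrt{\varepsilon_{j,\ell}} .
$$

We sum over $j$. The Holevo bound and concavity yield $m\ge nb\,(1-1/b-2\sqrt{\bar\varepsilon})$. The hypotheses then force $\bar\varepsilon\ge\delta^2/16$, and Eq. (S1) finishes the proof. ∎

**Combining the blocks.** Apply Lemma 2 with $\varphi$ equal to the block label. For a state $\sigma$,

$$
\|\mathcal T_t(\sigma)\|_1=\max_{-I\le O\le I}\mathbb E\big[\varphi(z)\operatorname{Tr}O\,\Phi_{t,z}(\sigma)\big].
$$

The expectation equals $1-2\varepsilon$ for a procedure of the kind in Lemma 3, with $\mathsf Q$ the memory just after $u$ is read. Under the hypotheses of that lemma, we obtain

$$
|\Gamma|\le\exp(-\delta^22^{K-b}\,T/16). \tag{S2}
$$

**Choosing the parameters.** Take

$$
n=\chi-1,\quad K=\max\{0,\lfloor J\rfloor-1\},\quad b=K+\lceil(1-\delta)\log_2R\rceil,\quad T=\lfloor R/3\rfloor .
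$$

The data are $J$-correlated by Lemma 1. From $\log_2R=B-J-\log_2B$ and $B\ge1$ we get $B\ge\log_2R$ and

$$
(1-\delta)B-2-\log_2B\le b\le B+1 .
$$

A block has length $\chi b+\lceil\log_2n\rceil\le3\chi B$, so $T$ blocks fit in $L$ sites.

When $R$ is large in terms of $\delta$, we have $b\ge2/\delta$, $(1-\delta)b\ge(1-3\delta)B$ and $T\ge R/4$. The assumption of Theorem 1 thus implies the hypotheses of Lemma 3. Substituting $2^{K-b}\ge R^{\delta-1}/2$ into Eq. (S2) proves the theorem. ∎

## Proof of Theorem 2: Circuits of Any Depth

**Width and rank.** This step is standard [17]. For each qubit crossing a bond, expand the identity channel as $\rho\mapsto\frac12\sum_\sigma\operatorname{Tr}(\sigma\rho)\,\sigma$ over the four Pauli matrices. The signal becomes a sum of at most $4^m$ products of a function of the left input and a function of the right input. As $|p|\le1$, the second statement of the theorem follows from the first.

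**The classifier.** Let $n=\chi-1$. Let $q\ge2$ and $N$ be powers of two with $nq^2\le N<2nq^2$. A block lists

$$
u_1\in[q^2],\qquad u_2,\dots,u_n\in[q],\qquad a_2,\dots,a_n\in[q],\qquad v\in[N],
$$

all uniform and independent. Put $y=u_1+\sum_{j\ge2}a_ju_j\in[N]$. The block label is $\varphi=\operatorname{sgn}(2(y-v)+1)$, and $F$ is the product of $2(y-v)+1$ over the blocks.

The construction of Lemma 1 gives bond dimension $n+1$. The only change is that each bit of $a_j$ adds a multiple of the coordinate holding $u_j$ to the coordinate holding $u_1$. Below, $\|\cdot\|_2$ refers to the uniform probability measure.

**Lemma 4.** *If $r+1\le(q/3)^n/7$, then every function $\varphi'$ of rank at most $r$ across the cut between $u$ and $(a,v)$ satisfies $\|\varphi-\varphi'\|_2^2\ge1/(40nq)$.*

*Proof.* Put $\omega=e^{2\pi i/N}$ and $k_0=N/(2q)<nq$. For $k_0\le k<2k_0$, a geometric sum gives

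$$
\mathbb E_v[\varphi\,\omega^{kv}]=c_k\big(\omega^{k(y+1)}-1\big),\qquad \frac1{\pi k}\le|c_k|=\frac1{N\sin(\pi k/N)}\le\frac1{2k}.
$$

Consider the kernel $G(u;a,k)=c_k\omega^{k(y+1)}$, with uniform probability measures on $u$ and $a$ and counting measure on $k$. The omitted term $-c_k$ does not depend on $u$, so it has rank one. Bessel's inequality and the Eckart–Young theorem give

$$
\|\varphi-\varphi'\|_2^2\ge\|G\|_{\rm HS}^2-(r+1)\|G\|_{\rm op}^2,\qquad \|G\|_{\rm HS}^2=\sum_k|c_k|^2\ge\frac1{2\pi^2k_0}. \tag{S3}
$$

To bound the operator norm, we use the large sieve inequality [18]. If real numbers $\theta_a$ are $\Delta$-separated modulo $1$, it states that

$$
\sum_a\Big|\sum_{t\in[q]}f(t)e^{2\pi i\theta_at}\Big|^2\le(q+\Delta^{-1})\sum_{t\in[q]}|f(t)|^2 .
$$

Since $1/(2q)\le k/N<1/q$, the numbers $ka/N$ with $a\in[q]$ are $1/(2q)$-separated. With probability measures, the kernel $\omega^{kat}$ on $[q]\times[q]$ therefore has squared operator norm at most $3/q$. Its $(n-1)$-fold tensor power has squared norm at most $(3/q)^{n-1}$.

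Now take $f(u)$ with $\|f\|_2=1$, and put $f_k(u_2,\dots,u_n)=\mathbb E_{u_1}[f(u)\,\omega^{ku_1}]$. Parseval's identity on $\mathbb Z_N$ gives $\sum_k\|f_k\|_2^2\le N/q^2=2k_0/q$. Hence

$$
\sum_k\mathbb E_a\big|\mathbb E_u[f(u)G(u;a,k)]\big|^2\le\frac1{4k_0^2}\Big(\frac3q\Big)^{n-1}\frac{2k_0}{q}=\frac1{6k_0}\Big(\frac3q\Big)^n .
$$

The lower bound in Eq. (S3) is thus at least $\big(\frac1{2\pi^2}-\frac1{42}\big)/k_0\ge1/(40nq)$. ∎

**Combining the blocks.** Let $p$ have rank at most $r$ across every cut, with $r$ as in Lemma 4. There is an orthogonal projection $\Pi$ of rank at most $r$, acting on functions of the variable $u$ of the first block, such that $\Pi p=p$. Averaging over the first block gives

$$
p'=\mathbb E_{z_1}[\varphi\,p]=\mathbb E_{z_1}[(\Pi\varphi)\,p].
$$

By Cauchy–Schwarz, $\|p'\|_2\le\|\Pi\varphi\|_2\,\|p\|_2$. By Lemma 4,

$$
\|\Pi\varphi\|_2^2=1-\|\varphi-\Pi\varphi\|_2^2\le1-\frac1{40nq}.
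$$

The function $p'$ still has rank at most $r$ across every remaining cut. Repeating the step for all $T$ blocks gives

$$
|\mathbb E[gp]|\le\exp\Big(-\frac{T}{80nq}\Big)\|p\|_2 .
$$

Choose $L^{1-\delta/2}\le q<2L^{1-\delta/2}$. For fixed $\chi$ a block has length $O(\log L)$, so we can take $T=\Omega(L/\log L)$. For large $L$, every $r\le L^{(1-\delta)n}$ satisfies the condition of Lemma 4, and $T/(80nq)\ge L^{\delta/3}$. ∎

## Proof of Theorem 3: Support-Vector Encoding

The construction combines three known ideas. Describing an input by its labels on a sample comes from one-way communication [13]. Rounding layer by layer was used for halfspaces in Ref. [19]. The error estimate is the leave-one-out bound for support vectors [20].

Pad all bond vectors to length $\chi$, and let $\operatorname{sgn}0=0$. For $\psi,r\in\mathbb R^\chi$, let $C_\psi(r)$ be the set of $z$ satisfying $z\cdot r\ge1$, $z\cdot r=0$ or $z\cdot r\le-1$, according as $\psi\cdot r$ is positive, zero or negative. Given $r_1,\dots,r_M$, let $Q(\psi)$ be the point of least Euclidean norm in $\bigcap_iC_\psi(r_i)$. This intersection contains a large multiple of $\psi$, and it depends only on the sign pattern of $\psi$.

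**Lemma 5.** *For $M\ge\chi-1$, the map $Q$ takes at most $3\,(2eM/(\chi-1))^{\chi-1}$ values. If $r_1,\dots,r_{M+1}$ are independent and identically distributed, then for each fixed $\psi$,*

$$
\Pr\big[\operatorname{sgn}(Q(\psi)\cdot r_{M+1})\ne\operatorname{sgn}(\psi\cdot r_{M+1})\big]\le\frac{\chi}{M+1}.
$$

*Proof.* Let $\nu(M,d)$ be the largest number of sign patterns of $M$ linear forms on $\mathbb R^{d+1}$. The set of vectors with a given pattern is convex. A new nonzero form splits it into at most three parts, and does so only if the set meets the kernel of that form. Hence $\nu(M,d)\le\nu(M-1,d)+2\nu(M-1,d-1)$. With $\nu(M,0)\le3$ and $\nu(0,d)=1$, induction gives

$$
\nu(M,d)\le3\sum_{i\le d}2^i\binom Mi ,
$$

which is at most $3(2eM/d)^d$ for $M\ge d\ge1$.

For the second claim, let $z^\star$ be the least-norm point for all $M+1$ samples. Write each equality constraint as two inequalities. The optimality conditions express $z^\star$ as a nonnegative combination of the normals of active constraints. By Carathéodory's theorem, at most $\chi$ normals are needed.

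These conditions are also sufficient for optimality. So deleting a sample that supplies none of these normals leaves the minimizer unchanged, and the minimizer then has the right sign on the deleted sample. At most $\chi$ of the $M+1$ deletions cause an error. Exchangeability gives the bound. ∎

**The circuit.** Consider the cuts $k_i=i\chi<L$ with $i\ge1$. There are fewer than $L/\chi$ of them. Build $Q_i$ from $M$ fresh environment vectors at cut $k_i$. Starting from $k_0=0$ and the scalar $\psi_0=1$, define

$$
\tilde\psi_i=\psi_{i-1}A_{k_{i-1}+1}^{x_{k_{i-1}+1}}\cdots A_{k_i}^{x_{k_i}},\qquad \psi_i=Q_i(\tilde\psi_i).
$$

After the last cut, contract the remaining tensors and output the sign, breaking ties arbitrarily. This deterministic process is a qMPS-classifier whose memory holds $\psi_i$ and at most $\chi-1$ buffered bits. By Lemma 5,

$$
D\le3\Big(\frac{4eM}{\chi-1}\Big)^{\chi-1}\le\Big(\frac{66\cdot2^B}{\epsilon}\Big)^{\chi-1}.
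$$

**The error.** Let $r^{(i)}$ be the environment vector of the actual input at cut $k_i$, with $r^{(0)}=F(x)$. We have $\tilde\psi_i\cdot r^{(i)}=\psi_{i-1}\cdot r^{(i-1)}$. The output can therefore be wrong only if, for some $i$,

$$
\operatorname{sgn}(\psi_i\cdot r^{(i)})\ne\operatorname{sgn}(\tilde\psi_i\cdot r^{(i)}). \tag{S4}
$$

Suppose first that $x$ is drawn from the product of its two marginals at cut $k_i$. The vector $\tilde\psi_i$ depends only on $x_{\le k_i}$ and on the samples for earlier cuts. It is independent of $r^{(i)}$ and of the samples defining $Q_i$. So Eq. (S4) has probability at most $\chi/(M+1)$ by Lemma 5.

Passing to $\mu$ multiplies this probability by at most $2^J$. A union bound over the cuts gives total error at most $2^JL/(M+1)\le\epsilon$. ∎

**Gates without ancillas.** The channels above may use fresh ancillas. These can be avoided with at most $\log_2L$ more qubits by splitting states, as for regular branching programs [21]. Give the initial state one copy. Give each later state $\lceil d/2\rceil$ copies, where $d$ counts the pairs (earlier copy, input bit) leading to it. The total number of copies grows by at most $D/2$ per site. Each transition is now an injection from (copy, input bit) to (copy, discarded bit), and it extends to a permutation gate.

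**Comparing absolute values.** Suppose that the label is instead chosen by comparing $|f_0|$ with $|f_1|$. It is then the product of the signs of $f_0-f_1$ and $f_0+f_1$. The proof above applies with two environment vectors per sample, at a cost of $\chi-1$ more qubits. Conversely, the scores $1\pm F$ reproduce any label $\operatorname{sgn}F$ with one more bond dimension. With this convention, the coefficient in Eq. (1) lies between $\chi-2$ and $\chi-1$.

## Proof of Theorem 4: Bounded Outputs

**Part (a).** This is a standard net construction. Use the cuts $k_i$ and environment vectors $r^{(i)}(x)$ from the previous section. At cut $k_i$, put $\|\psi\|_i=\max_x|\psi\cdot r^{(i)}(x)|$, and identify vectors at distance zero. The tensors between consecutive cuts are contractions for these norms, and $\|\psi_0\|_0\le1$.

Let $\eta=2^{-b}$. Each unit ball has an $\eta$-net of size at most $2^{(b+2)\chi}$. The convex hull of this net contains the ball of radius $1-\eta$, since every linear functional of norm one is at least $1-\eta$ at some net point. We can therefore round $\tilde\psi_i$ to a random net point with mean $(1-\eta)\tilde\psi_i$.

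At the end, output a random sign whose mean is the final contraction, which lies in $[-1,1]$. By linearity, $p=(1-\eta)^tF$, where $t<L/\chi$ is the number of cuts. We have $1-\eta\ge e^{-2\eta}$. Including the buffer, $m\le\chi(b+3)$. ∎

**Part (b).** Put $n=\lfloor\chi/2\rfloor$ and $q=2^b$. A block consists of items 1 and 2 of Definition 2, so $T=\lfloor L/(\chi b)\rfloor$ blocks fit. Let $\Sigma\in\mathbb Z_q$ be the sum of the selected numbers $u_j$ over all blocks, and define

$$
Z=e^{2\pi i(\Sigma+1/2)/q},\qquad F=\operatorname{Re}Z .
$$

To compute $Z$, copy the running phase into $n$ complex coordinates, multiply each by its own phase $e^{2\pi iu_j/q}$, and let the index bits select one. The real bond dimension is at most $2n\le\chi$. The function $F$ never vanishes, and $\mathbb E[F^2]=1/2$ because $\Sigma$ is uniform.

**Lemma 6.** *Let $\zeta$ be a primitive $q$-th root of unity and $\varphi=\zeta^{u_j}$. If $m\le(n-1)b/2$, then each $\beta_t$ in Lemma 2 is at most $1-1/(32q^2)$.*

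*Proof.* Suppose that $\beta_t>1-1/(32q^2)$, with the maximum attained at $\alpha,\alpha'$. Let $\Lambda_u$ be the channel applied while $u$ is read, and put

$$
X_j=\mathbb E_u\big[\zeta^{u_j}\Lambda_u(|\alpha\rangle\langle\alpha'|)\big].
$$

Channels contract the trace norm, so $\beta_t\le\mathbb E_j\|X_j\|_1$. Choose unitaries $W_j$ on the memory with $\operatorname{Tr}W_jX_j=\|X_j\|_1$. Let $V_u$ be a Stinespring isometry for $\Lambda_u$. Then

$$
\varepsilon_j:=\mathbb E_u\big\|\zeta^{u_j}W_jV_u\alpha-V_u\alpha'\big\|^2=2(1-\|X_j\|_1).
$$

Each index has probability at least $1/(2n)$, so $\frac1n\sum_j\varepsilon_j<1/(8q^2)$. Relabel the indices so that $\varepsilon_1$ is smallest. The triangle inequality gives

$$
\mathbb E_u\big\|(W_1^\dagger W_j-\zeta^{u_1-u_j})\,V_u\alpha\big\|^2\le4\varepsilon_j .
$$

Prepare the memory in the state $\Lambda_u(|\alpha\rangle\langle\alpha|)$, measure the unitary $W_1^\dagger W_j$, and round the eigenvalue to the nearest $q$-th root of unity. The result is $\zeta^{u_1-u_j}$ unless the eigenvalue is at distance at least $\sin(\pi/q)\ge2/q$ from it. By Markov's inequality, we recover $u_1-u_j\bmod q$ with error probability at most $q^2\varepsilon_j$.

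The average of these error probabilities over $j\ge2$ is less than $1/4$. The $n-1$ differences are independent and uniform. The Holevo bound and Fano's inequality now give

$$
m>(n-1)(3b/4-1)\ge(n-1)b/2,
$$

which is a contradiction. ∎

The label $g$ is a function of $\Sigma$ that changes sign under $\Sigma\mapsto\Sigma+q/2$. Its Fourier expansion on $\mathbb Z_q$ therefore contains only odd frequencies. Since $q$ is a power of two, the corresponding characters are $\zeta^\Sigma$ with $\zeta$ primitive. By Parseval's identity and Cauchy–Schwarz, the absolute values of the coefficients sum to at most $\sqrt q$. Lemmas 2 and 6 give $|\Gamma|\le\sqrt q\,\exp(-T/(32q^2))$. ∎

## Proofs of the Corollaries

**Corollary 1.** We have $B\ge\log_2R$, so $R\to\infty$ implies $B\to\infty$. Theorem 3 with $\epsilon=1/3$ and Theorem 1 with arbitrarily small $\delta$ give Eq. (1). They also give $m^\star=\Theta(\chi B)$ whenever $R$ is at least a suitable constant $R_1$.

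Suppose that $R<R_1$. The quantity $m^\star$ is at most $L$ and is nondecreasing in $\chi$ and $J$. Decrease $J$ continuously, and then $\chi$ in unit steps, until $R\ge R_1$ for the first time. This happens when $L$ is large, and a unit step at most doubles $R$. At that point $\chi B\ge L/(2R_1)$, so $m^\star=\Theta(L)$. ∎

**Corollary 2(a).** Add the level for aborted runs. Take a trace-norm net of the states on $\mathbb C^{D+1}$ with $\eta=1/(10LS)$. A classical automaton can apply each channel to its current net point and round the result to the net. It uses at most $(D+1)^2\log_2(30LS)$ bits and knows the final state to within $L\eta$.

It can thus sample all $S$ outcomes with total variation error at most $1/20$ and apply the given rule. This is a qMPS-classifier with accuracy above $0.6$, so Theorem 1 gives the inequality. For the last statement, take $\chi=2$ and $J=cL$ with a small constant $c>0$. ∎

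**Corollary 2(b).** Use the classifier of Theorem 4(b) with $n=2$ and $b=\lceil2\log_2(D+1)\rceil$. Adding one constant coordinate gives a complex MPS of bond dimension $3$ with output amplitudes $1\pm Z$. Multiply all its tensors by a common constant so that they are contractions, and use them as the Kraus operators for outcome $0$. Since

$$
|1+Z|^2+|1-Z|^2=4,\qquad |1+Z|^2-|1-Z|^2=4F,
$$

this postselected circuit has an input-independent success probability. Its labels are $g$, and its mean margin is $\mathbb E|F|\ge\mathbb E[F^2]=1/2$.

Now let a weighted qMPS of bond dimension $D$ satisfy $gp\ge0$ on every input. Applying Theorem 4(b) at bond dimension $D+1$ gives

$$
w^L\,\mathbb E\big[|p|/P\big]\le\mathbb E[gp]\le Ce^{-cL},
$$

where $C,c>0$ depend only on $D$. The claim follows with $w^\star=e^{-c/2}$. ∎
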